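\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\TV}{TV}

\title{Aggregation Dispersion Bounds Nonlinear Oversmoothing\\
with a Constant Independent of Graph Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

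\begin{document}
\maketitle

\begin{abstract}
A message-passing neural network (MPNN) alternates neighborhood averaging with node-wise maps, and at large depth its node representations may become indistinguishable. Ed-dib and Aboussalah proposed to diagnose this oversmoothing by the aggregation dispersion $\D_k$, the mean squared Hellinger distance between the $k$-step distributions of the lazy random walk. They proved that the representation dispersion $R_k$ of a contractive MPNN is at most a constant times $\D_k$, but their constant is at least $4nR_0$ on every graph with $n$ nodes. We remove the dependence on $n$. Writing $B$ for the diameter of the input features and $\rho$ for the ratio of the largest to the smallest degree, we show that: (i) $R_k\le C\rho B^2\D_k$ for an absolute constant $C$, at every depth and width and for arbitrary $1$-Lipschitz layers; (ii) when nodes are weighted by degree the factor $\rho$ disappears, so the constant does not depend on the graph at all; (iii) the linear dependence on $\D_k$ and on $\rho$ is optimal, $B^2$ cannot be replaced by $R_0$, and on weighted graphs the Hellinger distance cannot be replaced by total variation, although total variation suffices for linear networks; and (iv) their spectral estimates for $\D_k$ can be sharpened to bounds whose ratio tends to one. On some bounded-degree graphs, our bound certifies collapse at depth $O(\log n)$ while the spectral gap certifies no appreciable decay before depth of order $n$.
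\end{abstract}

\section{Introduction}
\label{sec:intro}

Each layer of a message-passing neural network \citep{gilmer} averages the node features with a propagation matrix $\bP$ and then applies the same map at every node. When $\bP$ is row-stochastic, the $v$-th row $p_v^{(k)}$ of $\bP^k$ is the law of a $k$-step random walk from $v$. As these laws approach one another, a linear network loses the ability to tell nodes apart. This is the basic mechanism of \emph{oversmoothing} \citep{li,oono}.

\citet{source} measure the spread of the walk distributions by the \emph{aggregation dispersion}
\[
\D_k=\frac1{n^2}\sum_{u,v}H^2\bigl(p_u^{(k)},p_v^{(k)}\bigr),
\]
where $H$ is the Hellinger distance. The theorem that ties this quantity to nonlinear networks is their Theorem~5.7. It concerns the variance $R_k$ of the representations at depth $k$, and for contractive layers its proof gives
\begin{equation}
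\label{eq:old}
R_k\;\le\;\rho\,\lambda_2^{2k}R_0\;\le\;\frac{4\rho R_0}{\pi_{\min}\sigma_2^2}\,\D_k .
\end{equation}
Here $\rho=d_{\max}/d_{\min}$, $\pi_{\min}$ is the smallest stationary probability, $\lambda_2$ is the second eigenvalue of $\bP$, and $\sigma_2^2$ is the variance over nodes of the normalized second eigenfunction.

Two features limit \eqref{eq:old}. Its constant is always at least $4\rho nR_0$ (Remark~\ref{rem:compare}), so it says nothing until $\D_k<1/n$. It also passes through the spectral gap, so it can never detect a collapse that the gap misses. A few badly connected nodes make the gap tiny while hardly changing an average such as $\D_k$. To decide whether $\D_k$ remains a valid diagnostic on such graphs, one must rule out that the nonlinearities move the signal into the slowly mixing part of the graph and preserve it there.

We rule this out. If the input features have diameter $B$, then
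\begin{equation}
\label{eq:new}
R_k^\pi\le C\,B^2\,\D_k^\pi
\qquad\text{and}\qquad
R_k\le C\rho\,B^2\,\D_k ,
\end{equation}
where $C$ is an absolute constant and the superscript $\pi$ means that nodes are weighted by degree.

\textbf{Contributions.}
\emph{First} (\S\ref{sec:dispersion}--\ref{sec:decay}), we turn the value of the aggregation dispersion at one depth into a functional inequality, and we determine its exact asymptotic size (Theorem~\ref{thm:decay}).
\emph{Second} (\S\ref{sec:mpnn}), we prove our main result \eqref{eq:new} (Theorem~\ref{thm:main}). Up to the absolute constant it is never weaker than the bound by $\D_k$ in \eqref{eq:old}, and it is stronger by a factor of order at least $n$ when $R_0$ is comparable to $B^2$.
\emph{Third} (\S\ref{sec:examples}), we give examples showing that each factor in \eqref{eq:new} is needed, and that the theorem cannot be obtained by comparison with linear networks.

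\section{Related Work}
\label{sec:related}

Our question comes from the oversmoothing literature, and our tools come from the theory of reversible Markov chains.

\textbf{Oversmoothing.}
\citet{li} identified the phenomenon in graph convolutional networks. \citet{oono} and \citet{cai} proved exponential collapse of nonlinear networks by multiplying spectral contraction factors across layers; the first inequality in \eqref{eq:old} is of this type. \citet{keriven} and \citet{wu} analyze finite depth for linear propagation on random graph models. The closest work is that of \citet{source}, to whom the diagnostic and the problem of comparing it with $R_k$ are due. We know of no earlier comparison for nonlinear networks whose constant is independent of the graph size.

\textbf{Stability of message passing.}
Lipschitz MPNNs are controlled by Weisfeiler--Lehman distances \citep{chen22,boker}, which can be expressed through Markovian couplings of walks \citep{chen23}. Such couplings must match two walks step by step. The aggregation dispersion sees only where the walks end.

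\textbf{Average mixing and weak Poincar\'e inequalities.}
\citet{munch} and \citet{wolfer} study mixing from a typical starting point. Weak Poincar\'e inequalities \citep{rockner,andrieu} describe convergence without a useful spectral gap by allowing an error term in the supremum norm. Definition~\ref{def:adm} is an inequality of this kind for $\bP^k$, and passing from $\bP^k$ to $\bP$ by the spectral theorem is a standard step in that theory. Iterating the resulting one-step estimate through nonlinear layers loses a power of $\D_k$, which our proof must avoid.

\textbf{Contraction in $L^p$.}
A spectral gap implies exponential decay in $L^p$ \citep{cattiaux,heilman}. Using the Stroock--Varopoulos inequality, \citet{heilman} obtain a continuous-time rate that differs from the gap only at second order in $p-2$. Lemma~\ref{lem:step} adapts this idea to a single discrete step and to a weak inequality in place of a gap.

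\section{Setup}
\label{sec:setup}

We use the setting of \citet{source}, with a larger class of layers.

\subsection{Graphs and Propagation}

Let $G=(V,E)$ be a connected simple graph with $n\ge2$ nodes, $m$ edges, adjacency matrix $\bA$, degrees $d_v$ and degree matrix $\bD$. The \emph{lazy walk} is $\bP=\frac12(\bI+\bD^{-1}\bA)$. It is reversible with respect to $\pi_v=d_v/(2m)$ and has eigenvalues $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_n\ge0$. Let $f_1\equiv1,f_2,\dots,f_n$ be corresponding eigenfunctions, orthonormal in $L^2(\pi)$. Some statements concern a general \emph{reversible operator}, by which we mean an irreducible row-stochastic matrix with $\pi_uP_{uv}=\pi_vP_{vu}$.

For $f,g\colon V\to\R^d$, with $|\cdot|$ the Euclidean norm, put
\[
\pi f=\sum_v\pi_vf(v),\qquad \bar f=f-\pi f,\qquad
\langle f,g\rangle=\pi(f\cdot g),\qquad \|f\|_p=(\pi|f|^p)^{1/p},
\]
and let $\osc f=\max_{u,v}|f(u)-f(v)|$.

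\subsection{Contractive MPNNs}

\begin{definition}[Contractive MPNN]
A contractive MPNN with input $x^{(0)}$ is a sequence of Euclidean-valued functions on $V$ satisfying
\[
x^{(t+1)}(v)=F_t\bigl((\bP x^{(t)})(v)\bigr),
\]
where each $F_t$ is a $1$-Lipschitz map between Euclidean spaces. We write $B=\osc x^{(0)}$ and
\[
R_k=\frac1{2n^2}\sum_{u,v}\bigl|x^{(k)}(u)-x^{(k)}(v)\bigr|^2,\qquad
R_k^\pi=\frac12\sum_{u,v}\pi_u\pi_v\bigl|x^{(k)}(u)-x^{(k)}(v)\bigr|^2 .
\]
\end{definition}

Thus $R_k$ and $R_k^\pi$ are the variances of $x^{(k)}$ under the uniform and stationary measures. The definition includes the layers $\sigma(\bP\mathbf X\mathbf W^{(t)})$ of \citet{source}, in which $\sigma$ is $1$-Lipschitz and $\|\mathbf W^{(t)}\|_{\mathrm{op}}\le1$. If $F_t$ has Lipschitz constant $L_t$, rescaling shows that our upper bounds hold with $B\prod_{t<k}L_t$ in place of $B$. Throughout, $k\ge1$.

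\section{The Aggregation Dispersion as a Functional Inequality}
\label{sec:dispersion}

Let $H^2(p,q)=\frac12\sum_w(\sqrt{p(w)}-\sqrt{q(w)})^2$. Alongside $\D_k$ we use its degree-weighted version
\[
\D_k^\pi=\sum_{u,v}\pi_u\pi_vH^2\bigl(p_u^{(k)},p_v^{(k)}\bigr).
\]
The two agree on regular graphs. The dispersion enters the proof of our main theorem only through the following property.

\begin{definition}[Admissible level]
\label{def:adm}
A number $\delta\ge0$ is \emph{$k$-admissible} for a reversible operator $\bP$ if, for all $d$ and all $f\colon V\to\R^d$,
\begin{equation}
\label{eq:adm}
\langle\bar f,\bP^k\bar f\rangle\le\tfrac23\,\delta\,\|f\|_2^2+\tfrac19\,\delta^2\,\|f\|_\infty^2 .
\end{equation}
\end{definition}

\begin{lemma}[Dispersion gives an admissible level]
\label{lem:adm}
(i) For a reversible operator, every $\delta\ge3\sqrt{2\D_k^\pi}$ is $k$-admissible.
(ii) For the lazy walk with $n\ge3$, every $k$-admissible $\delta$ is at least $8^{-k}$.
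\end{lemma}

\textbf{Interpretation.}
On functions spread over a set of measure at least $\delta$, the first term in \eqref{eq:adm} dominates, and $\bP$ acts as though its second eigenvalue were at most $\delta^{1/k}$. Slower modes may exist, but they must be concentrated on smaller sets.

\section{Theoretical Analysis}
\label{sec:theory}

We first locate $\D_k$ relative to the spectrum, and then bound the representations without passing through the spectral gap. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Sharp Spectral Control of the Decay}
\label{sec:decay}

Let $\sigma_i^2$ be the variance of $f_i$ under the uniform measure. \citet[Theorem~5.3]{source} place $\D_k$ between $\frac14\pi_{\min}\sigma_2^2\lambda_2^{2k}$ and $\pi_{\min}^{-1}\lambda_2^{2k}$. A short refinement of their argument, using the usual local comparison of the Hellinger and $\chi^2$ distances, gives the leading constant.

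\begin{theorem}[Sharp decay]
\label{thm:decay}
For the lazy walk, let $\Sigma_k=\sum_{i\ge2}\sigma_i^2\lambda_i^{2k}$ and $\eta_k=(\pi_{\min}^{-1}-1)\lambda_2^k$. Then
\[
4(1-\eta_k)\,\D_k\le\Sigma_k\le4(1+\eta_k)\,\D_k .
\]
In particular, if $\lambda_2>0$ then $\D_k/\lambda_2^{2k}\to\frac14\sum_{i:\lambda_i=\lambda_2}\sigma_i^2$ as $k\to\infty$.
\end{theorem}

Since $1+\eta_k\le\pi_{\min}^{-1}$, this contains the earlier lower bound at every depth. The two sides match once $\eta_k$ is small, at which point the walk has mixed from every node. The next result also covers all earlier depths.

\subsection{From Walk Distributions to Representations}
\label{sec:mpnn}

\textbf{Linear MPNNs.}
If every $F_t$ is affine, then $|x^{(k)}(u)-x^{(k)}(v)|\le B\TV(p_u^{(k)},p_v^{(k)})$, where $\TV$ is total variation. As $\TV^2\le2H^2$,
\begin{equation}
\label{eq:linear}
R_k^\pi\le\tfrac12B^2\,\T_k\le B^2\D_k^\pi,
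\qquad
\T_k:=\sum_{u,v}\pi_u\pi_v\TV^2\bigl(p_u^{(k)},p_v^{(k)}\bigr).
\end{equation}

\textbf{Nonlinear MPNNs.}
The output of a nonlinear network at $v$ is no longer a fixed linear function of $p_v^{(k)}$, and the first inequality in \eqref{eq:linear} can fail by an unbounded factor (Proposition~\ref{prop:tv}). The Hellinger bound survives.

\begin{theorem}[Main theorem]
\label{thm:main}
There is an absolute constant $C$ such that, for the lazy walk on every connected graph, every contractive MPNN and every $k\ge1$,
\[
R_k^\pi\le C\,B^2\,\D_k^\pi
\qquad\text{and}\qquad
R_k\le C\rho\,B^2\,\D_k .
\]
\end{theorem}

\begin{remark}[Comparison with \eqref{eq:old}]
\label{rem:compare}
We have $\sigma_2^2\le\frac1n\sum_vf_2(v)^2\le1/(n\pi_{\min})$ and $B^2\le2nR_0$. Hence
\[
\frac{4\rho R_0}{\pi_{\min}\sigma_2^2}\ge4\rho nR_0\ge2\rho B^2 .
\]
So Theorem~\ref{thm:main} implies the earlier theorem. It gains a factor of order at least $n$ whenever $R_0$ is comparable to $B^2$, for example for unit-norm features whose mean has norm at most $1/2$.
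\end{remark}

We deduce Theorem~\ref{thm:main} from Lemma~\ref{lem:adm} and a statement about admissible levels.

\begin{theorem}[Admissible levels bound nonlinear networks]
\label{thm:general}
There is an absolute constant $C_0$ with the following property. Let $\bP$ be a reversible operator with non-negative spectrum, and let $\delta\ge8^{-k}$ be $k$-admissible. Then every contractive MPNN satisfies $R_k^\pi\le C_0B^2\delta^2$.
\end{theorem}

To see the difficulty, take $B=1$ and $\lambda=\delta^{1/k}$. By \eqref{eq:adm}, the variance contracts by $\lambda^2$ per layer while it exceeds $\delta$. This brings it to $\delta$ at depth $k/2$, after which the guaranteed rate deteriorates. We restore the rate by clipping the features to shrinking balls during the second half of the network, and we bound the clipped parts by propagating their norms linearly. The number of clippings is of order $\log(1/\delta)$. An $L^p$ estimate with $p$ slightly above $2$ shows that each one affects a set of measure only $O(\delta^{1+c})$, and this makes their contributions a geometric series.

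\begin{corollary}[Average mixing and localized eigenfunctions]
\label{cor:loc}
For the lazy walk and every contractive MPNN,
\[
R_k^\pi\le2CB^2\sum_v\pi_v\TV\bigl(p_v^{(k)},\pi\bigr),
\qquad
R_k^\pi\le9C_0B^2\min_{1\le j<n}\Bigl(\lambda_{j+1}^{2k}+\sum_{i=2}^j\lambda_i^k\|f_i\|_1^2\Bigr).
\]
\end{corollary}

The first bound says that nonlinear networks collapse within the average mixing time. In the second, $\|f_i\|_1^2$ is at most the measure of the support of $f_i$, so slow eigenfunctions cost little when they are localized.

\section{Examples}
\label{sec:examples}

We now test each ingredient of Theorem~\ref{thm:main}. The proofs are in Appendix~\ref{app:examples}.

\subsection{An Expander with a Pendant Path}

Fix a family of $3$-regular expanders \citep{hoory}. There is a constant $c_1$ such that, on the member with $N$ nodes, the lazy walk from any node is within $1/N$ of uniform in total variation after $c_1\log N$ steps \citep[Chapter~12]{levin}.

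\begin{proposition}[Separation from the spectral gap]
\label{prop:path}
Attach a path of $\ell\le N$ new nodes to one node of this expander, where $4$ divides $\ell$. Then $n=N+\ell$, $\rho=4$ and $1-\lambda_2\le3/\ell^2$. For $c_1\log N\le k\le\ell/4$ we have $\D_k\le3\ell/n$, and some contractive MPNN has $B=1$, $R_0\le\ell/n$ and $R_k\ge\ell/(8n)$.
\end{proposition}

For $\ell$ of order $\sqrt n$, Theorem~\ref{thm:main} gives $R_k=O(B^2/\sqrt n)$ at depth $O(\log n)$ for every contractive network. In contrast, $\lambda_2^{2k}=1-o(1)$ for all $k=o(n)$. The example also has $R_k\ge B^2\D_k/24$ with $\D_k$ arbitrarily small, so the power of $\D_k$ cannot be raised. Finally, for $\ell$ of order $\log n$, the ratio $R_k/(R_0\D_k)$ has order at least $n/\log n$. Thus $B^2$ cannot be replaced by $R_0$.

\subsection{The Degree Ratio}

\begin{proposition}[The factor $\rho$ is optimal]
\label{prop:rho}
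For every integer $r\ge1$ there is a connected graph with $\rho=6r$ on which, for every sufficiently large $k$, some contractive MPNN of width one has $R_k\ge\rho B^2\D_k/1152>0$.
\end{proposition}

Degree heterogeneity, which \citet{source} list among the limitations of their bound, is therefore a real obstruction for the uniformly weighted diagnostic. Weighting both dispersions by degree removes it.

\subsection{Hellinger Distance versus Total Variation}

\begin{proposition}[Total variation does not suffice]
\label{prop:tv}
For every $M>0$ there are a lazy walk on a weighted graph with four nodes and a contractive MPNN of width two such that $R_k^\pi\ge MB^2\,\T_k>0$ for all sufficiently large $k$.
\end{proposition}

In view of \eqref{eq:linear}, this network retains arbitrarily more variance than every linear contractive network with the same $B$. Theorem~\ref{thm:general} still applies to it.

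\section{Conclusion}

For contractive MPNNs on the lazy walk, the degree-weighted aggregation dispersion bounds the degree-weighted representation dispersion at the same depth, up to the squared input diameter and an absolute constant. With uniform weights one further factor $\rho$ is necessary and sufficient. The diagnostic is therefore valid in regimes where the spectral gap gives no information, and the Hellinger distance has a property for nonlinear networks that total variation lacks. It remains open to find the best constant, and to decide whether the logarithm in our extension to operators with negative eigenvalues (Appendix~\ref{app:general}) is needed.

\begin{thebibliography}{99}
\small
\bibitem[Andrieu et~al.(2023)]{andrieu} C.~Andrieu, A.~Lee, S.~Power, and A.~Q. Wang. Weak Poincar\'e inequalities for Markov chains: theory and applications. arXiv:2312.11689, 2023.
\bibitem[B\"oker et~al.(2023)]{boker} J.~B\"oker, R.~Levie, N.~Huang, S.~Villar, and C.~Morris. Fine-grained expressivity of graph neural networks. arXiv:2306.03698, 2023.
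\bibitem[Cai and Wang(2020)]{cai} C.~Cai and Y.~Wang. A note on over-smoothing for graph neural networks. arXiv:2006.13318, 2020.
\bibitem[Cattiaux et~al.(2010)]{cattiaux} P.~Cattiaux, A.~Guillin, and C.~Roberto. Poincar\'e inequality and the $L^p$ convergence of semi-groups. arXiv:1003.0784, 2010.
\bibitem[Chen et~al.(2022)]{chen22} S.~Chen, S.~Lim, F.~M\'emoli, Z.~Wan, and Y.~Wang. Weisfeiler-Lehman meets Gromov-Wasserstein. arXiv:2202.02495, 2022.
\bibitem[Chen et~al.(2023)]{chen23} S.~Chen, S.~Lim, F.~M\'emoli, Z.~Wan, and Y.~Wang. The Weisfeiler-Lehman distance: reinterpretation and connection with GNNs. arXiv:2302.00713, 2023.
\bibitem[Ed-dib and Aboussalah(2026)]{source} A.~Ed-dib and A.~M. Aboussalah. Aggregation dispersion: an information-geometric diagnostic of oversmoothing in graph neural networks. arXiv:2611.29600, 2026.
\bibitem[Gilmer et~al.(2017)]{gilmer} J.~Gilmer, S.~S. Schoenholz, P.~F. Riley, O.~Vinyals, and G.~E. Dahl. Neural message passing for quantum chemistry. In \emph{ICML}, 2017.
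\bibitem[Heilman et~al.(2014)]{heilman} S.~Heilman, E.~Mossel, and K.~Oleszkiewicz. Strong contraction and influences in tail spaces. arXiv:1406.7855, 2014.
\bibitem[Hoory et~al.(2006)]{hoory} S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bull. Amer. Math. Soc.}, 43:439--561, 2006.
\bibitem[Keriven(2022)]{keriven} N.~Keriven. Not too little, not too much: a theoretical analysis of graph (over)smoothing. In \emph{NeurIPS}, 2022.
\bibitem[Levin and Peres(2017)]{levin} D.~A. Levin and Y.~Peres. \emph{Markov Chains and Mixing Times}. Second edition, AMS, 2017.
\bibitem[Li et~al.(2018)]{li} Q.~Li, Z.~Han, and X.-M. Wu. Deeper insights into graph convolutional networks for semi-supervised learning. In \emph{AAAI}, 2018.
\bibitem[M\"unch and Salez(2023)]{munch} F.~M\"unch and J.~Salez. Mixing time and expansion of non-negatively curved Markov chains. \emph{J. \'Ec. polytech. Math.}, 10, 2023.
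\bibitem[Oono and Suzuki(2020)]{oono} K.~Oono and T.~Suzuki. Graph neural networks exponentially lose expressive power for node classification. In \emph{ICLR}, 2020.
\bibitem[R\"ockner and Wang(2001)]{rockner} M.~R\"ockner and F.-Y. Wang. Weak Poincar\'e inequalities and $L^2$-convergence rates of Markov semigroups. \emph{J. Funct. Anal.}, 185:564--603, 2001.
\bibitem[Wolfer and Alquier(2024)]{wolfer} G.~Wolfer and P.~Alquier. Optimistic estimation of convergence in Markov chains with the average-mixing time. arXiv:2402.10506, 2024.
\bibitem[Wu et~al.(2022)]{wu} X.~Wu, Z.~Chen, W.~Wang, and A.~Jadbabaie. A non-asymptotic analysis of oversmoothing in graph neural networks. arXiv:2212.10701, 2022.
\end{thebibliography}

\appendix

\section{Notation and preliminaries}
\label{app:prelim}

We record the elementary facts used in the proofs. Logarithms are natural.

\subsection{Centered norms}

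For $p\ge2$ let $N_p(f)=\min_z\|f-z\|_p$, where $z$ ranges over constant vectors, and call the minimizer the \emph{$p$-center} of $f$. Thus $R_k^\pi=N_2(x^{(k)})^2$. The $p$-center satisfies
\begin{equation}
\label{eq:center}
\pi\bigl(|f-z|^{p-2}(f-z)\bigr)=0 .
\end{equation}
It is therefore a convex combination of values of $f$, and $\|f-z\|_\infty\le\osc f$. Neither $N_p$ nor $\osc$ increases when $f$ is replaced by $\bP f$ or by $F\circ f$ with $F$ $1$-Lipschitz.

\subsection{Variances}

The variance of a vector-valued function is its least mean squared distance to a constant. Comparing weights gives
\begin{equation}
\label{eq:weights}
n\pi_{\min}\operatorname{Var}_{\mathrm{unif}}\le\operatorname{Var}_\pi\le n\pi_{\max}\operatorname{Var}_{\mathrm{unif}} .
\end{equation}
As observed by \citet{source}, $\D_k$ is the uniform variance of $v\mapsto\sqrt{p_v^{(k)}}$; likewise $\D_k^\pi$ is its variance under $\pi$. Taking the constant to be $\sqrt\nu$ for a probability vector $\nu$, and using $H^2\le\TV$, we get
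\begin{equation}
\label{eq:tv}
\D_k\le\frac2n\sum_v\TV\bigl(p_v^{(k)},\nu\bigr),\qquad
\D_k^\pi\le2\sum_v\pi_v\TV\bigl(p_v^{(k)},\nu\bigr).
\end{equation}

\subsection{Spectral moments}

Let $\bP$ be reversible, and suppose that its spectrum is non-negative or that $k$ is even. H\"older's inequality in an eigenbasis gives
\begin{equation}
\label{eq:moment}
\langle f,\bP^jf\rangle\le\bigl(\|f\|_2^2\bigr)^{1-j/k}\,\langle f,\bP^kf\rangle^{j/k},\qquad 0\le j\le k .
\end{equation}
We also use the identity $\langle f,\bP^jf\rangle=|\pi f|^2+\langle\bar f,\bP^j\bar f\rangle$.

\section{Proofs of main results}
\label{app:proofs}

Sections~\ref{app:adm} and~\ref{app:decay} treat the dispersion itself. Sections~\ref{app:pointwise} and~\ref{app:step} establish the one-step $L^p$ estimate, and \S\ref{app:clip}--\ref{app:main} apply it to networks.

\subsection{Lemma~\ref{lem:adm}: dispersion gives an admissible level}
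\label{app:adm}

\begin{proof}
(i) Put $J(u,v)=\pi_u\,p_u^{(k)}(v)$ and $I(u,v)=\pi_u\pi_v$. Since $\pi=\sum_v\pi_vp_v^{(k)}$ and $H^2$ is convex in its second argument,
\[
\sum_{u,v}\bigl(\sqrt J-\sqrt I\bigr)^2=2\sum_u\pi_uH^2\bigl(p_u^{(k)},\pi\bigr)\le2\D_k^\pi\le\delta^2/9 .
\]
Now $\langle\bar f,\bP^k\bar f\rangle=\sum_{u,v}(J-I)(u,v)\,f(u)\cdot f(v)$, and
\[
J-I=2\sqrt I\bigl(\sqrt J-\sqrt I\bigr)+\bigl(\sqrt J-\sqrt I\bigr)^2 .
\]
By Cauchy--Schwarz, the first term contributes at most
\[
\tfrac23\delta\Bigl(\sum_{u,v}\pi_u\pi_v|f(u)|^2|f(v)|^2\Bigr)^{1/2}=\tfrac23\delta\|f\|_2^2 .
\]
The second contributes at most $\frac19\delta^2\|f\|_\infty^2$.

(ii) Every edge $uv$ satisfies $d_u+d_v\le m+1$, so $\sum_vd_v^2\le m(m+1)$. As $m\ge2$, this gives $\sum_v\pi_v^2\le3/8$. If the values of $f$ are independent uniform signs, then
\[
\E\langle\bar f,\bP\bar f\rangle=\tfrac12-\sum_v\pi_v^2\ge\tfrac18 .
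\]
Fix signs with $\langle\bar f,\bP\bar f\rangle\ge1/8$. Since $\|\bar f\|_2\le1$, \eqref{eq:moment} and \eqref{eq:adm} yield $8^{-k}\le\frac23\delta+\frac19\delta^2$. The right side is at most $\delta$ when $\delta\le1$, and the case $\delta>1$ is trivial.
\end{proof}

\subsection{Theorem~\ref{thm:decay}: sharp decay}
\label{app:decay}

\begin{proof}
Let $g_u(w)=p_u^{(k)}(w)/\pi_w=1+\sum_{i\ge2}\lambda_i^kf_i(u)f_i(w)$. Since $\sum_{i\ge2}f_i(u)^2=\pi_u^{-1}-1$, Cauchy--Schwarz gives $|g_u(w)-1|\le\eta_k$. By the definition of $\D_k$, and by orthonormality as in \citet{source},
\[
\D_k=\frac1{2n^2}\sum_{u,v}\bigl\|\sqrt{g_u}-\sqrt{g_v}\bigr\|_2^2,\qquad
\Sigma_k=\frac1{2n^2}\sum_{u,v}\|g_u-g_v\|_2^2 .
\]
Write $(g_u-g_v)^2=(\sqrt{g_u}+\sqrt{g_v})^2(\sqrt{g_u}-\sqrt{g_v})^2$. The first factor lies between $4(1-\eta_k)$ and $4(1+\eta_k)$, which proves the bounds. The limit follows because $\eta_k\to0$.
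\end{proof}

\subsection{Two pointwise inequalities}
\label{app:pointwise}

For a vector $\xi$ and $s>-1$, write $\xi^{[s]}=|\xi|^s\xi$, with $0^{[s]}=0$. Define
\[
Z(\xi,\zeta)=\tfrac12\bigl(|\zeta|^2-|\xi|^2\bigr)-(\xi\cdot\zeta)\log\frac{|\zeta|}{|\xi|},
\]
where the last term is zero if $\xi$ or $\zeta$ vanishes. The function $Z$ is continuous and homogeneous of degree two, and $Z(\xi,\zeta)=-Z(\zeta,\xi)$.

\begin{lemma}
\label{lem:pointwise}
(i) For $0\le\eps<1$ and $\xi,\zeta\in\R^d$,
\[
\tfrac{1-\eps}2|\xi|^2+\tfrac{1+\eps}2|\zeta|^2-\xi^{[-\eps]}\cdot\zeta^{[\eps]}
\ge\bigl(\tfrac12-\eps^2\bigr)|\xi-\zeta|^2+\eps Z(\xi,\zeta).
\]
(ii) For each $\beta>0$ there is $K_\beta<\infty$, independent of $d$, such that for all $\xi,\zeta,\zeta'\in\R^d$,
\[
|Z(\xi,\zeta)-Z(\xi,\zeta')|\le\beta|\xi-\zeta|^2+K_\beta|\zeta-\zeta'|^2 .
\]
\end{lemma}

\begin{proof}
(i) The claim is immediate if $\xi$ or $\zeta$ is zero. Otherwise let $t=\log(|\zeta|/|\xi|)$. The left side equals
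\[
\tfrac12|\xi-\zeta|^2+\eps Z(\xi,\zeta)-(\xi\cdot\zeta)\bigl(e^{\eps t}-1-\eps t\bigr).
\]
We have $0\le e^{\eps t}-1-\eps t\le2(\cosh\eps t-1)\le2\eps^2(\cosh t-1)$. Moreover,
\[
2|\xi||\zeta|(\cosh t-1)=(|\xi|-|\zeta|)^2\le|\xi-\zeta|^2,
\]
and the claim follows.

(ii) Three vectors span a space of dimension at most three, so we may take $d=3$. Write $Z(\xi,\zeta)=\omega(\xi,\zeta)|\xi-\zeta|^2$, with $\omega(\xi,\xi)=0$. For distinct nonzero $\xi,\zeta$ whose angle has cosine $c$,
\[
2\omega=\frac{\sinh t-ct}{\cosh t-c},\qquad
|\sinh t-ct|\le|t|(\cosh t-1)+(1-c)|t|=|t|(\cosh t-c).
\]
So $|\omega|\le|t|/2$, and $\omega$ is continuous at the points $\xi=\zeta\ne0$. It is continuous off the diagonal because $Z$ is. Being homogeneous of degree zero, it is bounded by some absolute $M$, and it is uniformly continuous on $\{\frac12\le|(\xi,\zeta)|\le2\}\subset\R^6$.

Hence there is $\tau\in(0,\frac14]$, depending only on $\beta$, such that $3\tau M\le\beta/2$ and
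\[
|\zeta-\zeta'|\le\tau|\xi-\zeta|\quad\Longrightarrow\quad|\omega(\xi,\zeta)-\omega(\xi,\zeta')|\le\beta/2 .
\]
Indeed, after scaling to $|(\xi,\zeta)|=1$, the hypothesis gives $|\zeta-\zeta'|\le\sqrt2\,\tau$. Under the same hypothesis, $|\xi-\zeta'|^2$ differs from $|\xi-\zeta|^2$ by at most $3\tau|\xi-\zeta|^2$, so
\[
|Z(\xi,\zeta)-Z(\xi,\zeta')|\le(\beta/2+3\tau M)|\xi-\zeta|^2\le\beta|\xi-\zeta|^2 .
\]
If the hypothesis fails, both $|\xi-\zeta|$ and $|\xi-\zeta'|$ are at most $(1+1/\tau)|\zeta-\zeta'|$. Thus $K_\beta=2M(1+1/\tau)^2$ works.
\end{proof}

\subsection{One propagation step in \texorpdfstring{$L^p$}{Lp}}
\label{app:step}

\begin{lemma}[One-step estimate]
\label{lem:step}
There is an absolute constant $\eps_*\in(0,\frac16]$ with the following property. Let $\bP$ be reversible with non-negative spectrum, let $\delta\in[8^{-k},\frac18)$ be $k$-admissible, and put $\lambda=\delta^{1/k}$. Let $0\le\eps\le\eps_*$, $p=2/(1-\eps)$ and $0\le s\le\frac12$. Then for every $f\colon V\to\R^d$,
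\begin{equation}
\label{eq:step}
N_p(\bP f)\le\max\Bigl\{\lambda^{(1-s)(1-\eps/100)}N_p(f),\;\delta^{(1+s)/p}\osc f\Bigr\}.
\end{equation}
\end{lemma}

\begin{proof}
Fix $\beta=1/3200$, and choose $\eps_*\in(0,\frac16]$ so that
\begin{equation}
\label{eq:epsstar}
650\,\eps_*\le2\beta,\qquad 4\eps_*K_\beta\le\tfrac1{32}.
\end{equation}
Put $\theta=\lambda^{1-s}$. The hypotheses give $k\ge2$, $\frac18\le\theta<1$ and $\theta^k\le8^{-1/2}<1/e$. In particular,
\begin{equation}
\label{eq:theta}
\theta/k\le\theta\log(1/\theta)\le1-\theta .
\end{equation}

Suppose that \eqref{eq:step} fails. Then $f$ is nonconstant, and we scale it so that $N_p(f)=1$. Let $g$ be $f$ minus its $p$-center, let $\mu=\|\bP g\|_p$, and let $h=\bP g/\mu$. Since $N_p(\bP f)\le\mu\le1$,
\begin{equation}
\label{eq:contra}
\mu>\theta^{1-\eps/100}\ge\tfrac18,\qquad
\max\{\|g\|_\infty,\|h\|_\infty\}\le\frac{\osc f}{\mu}\le\delta^{-(1+s)/p}.
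\end{equation}
Set
\[
\hat g=g^{[p/2-1]},\qquad \hat h=h^{[p/2-1]},\qquad
\varphi=\tfrac12(\hat g+\hat h),\qquad r=\tfrac12\|\hat g-\hat h\|_2,\qquad q=|\pi\varphi| .
\]
Then $\|\hat g\|_2=\|\hat h\|_2=1$ and $\|\varphi\|_2^2=1-r^2$, while $\|\varphi\|_\infty^2\le\delta^{-1-s}$ by \eqref{eq:contra}. Also $\hat g^{[-\eps]}=g$ and $\hat g^{[\eps]}=|g|^{p-2}g$, and likewise for $h$.

\smallskip\noindent\emph{Step 1 (the mean of $\varphi$ is small).}
For $t>0$, the mean value theorem gives
\[
|t^{1\pm\eps}-t|\le\eps|\log t|\max\{t^{1/2},t^{3/2}\}\le\eps(1+t^2).
\]
So $|\pi(\psi^{[\pm\eps]})-\pi\psi|\le2\eps$ whenever $\|\psi\|_2=1$. By \eqref{eq:center}, $\pi(\hat g^{[\eps]})=0$. We obtain in turn $|\pi\hat g|\le2\eps$, $|\pi g|\le4\eps$, $|\pi h|=|\pi g|/\mu\le32\eps$ and $|\pi\hat h|\le34\eps$. Hence $q\le18\eps$.

\smallskip\noindent\emph{Step 2 (an energy lower bound).}
Let $(U,W)$ have law $\pi_uP_{uw}$, and put
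\[
\Gamma=\tfrac12\E\bigl|\hat g(U)-\hat h(W)\bigr|^2=1-\langle\hat g,\bP\hat h\rangle .
\]
Admissibility gives $\langle\bar\varphi,\bP^k\bar\varphi\rangle\le\frac23\delta+\frac19\delta^{1-s}\le\theta^k$. By \eqref{eq:moment} and concavity,
\[
\langle\bar\varphi,\bP\bar\varphi\rangle\le\theta\,(1-r^2-q^2)^{1-1/k}\le\theta\bigl(1-(1-\tfrac1k)(r^2+q^2)\bigr).
\]
Since the spectrum is non-negative,
\[
\langle\hat g,\bP\hat h\rangle
=\langle\varphi,\bP\varphi\rangle-\tfrac14\langle\hat g-\hat h,\bP(\hat g-\hat h)\rangle
\le q^2+\langle\bar\varphi,\bP\bar\varphi\rangle .
\]
Together with \eqref{eq:theta} and Step~1, these give
\begin{equation}
\label{eq:Gamma}
\Gamma\ge1-\theta-q^2\bigl(1-\theta+\tfrac\theta k\bigr)+\theta\bigl(1-\tfrac1k\bigr)r^2
\ge(1-648\eps^2)(1-\theta)+\frac{r^2}{16}.
\end{equation}

\smallskip\noindent\emph{Step 3 (cancellation at first order).}
By reversibility,
\[
\E\bigl[\hat g(U)^{[-\eps]}\cdot\hat h(W)^{[\eps]}\bigr]=\langle\bP g,|h|^{p-2}h\rangle=\mu .
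\]
Averaging Lemma~\ref{lem:pointwise}(i) therefore yields
\[
1-\mu\ge(1-2\eps^2)\Gamma+\eps\,\E Z\bigl(\hat g(U),\hat h(W)\bigr).
\]
The pair $(U,W)$ is exchangeable and $Z$ is antisymmetric, so $\E Z(\hat g(U),\hat g(W))=0$. Lemma~\ref{lem:pointwise}(ii) with $\xi=\hat g(U)$, $\zeta=\hat h(W)$ and $\zeta'=\hat g(W)$ then shows that
\[
\E Z\bigl(\hat g(U),\hat h(W)\bigr)\ge-2\beta\Gamma-4K_\beta r^2 .
\]
Hence $1-\mu\ge(1-2\eps^2-2\beta\eps)\Gamma-4\eps K_\beta r^2$. The coefficient of $\Gamma$ is at least $\frac12$. By \eqref{eq:epsstar}, the term $r^2/16$ in \eqref{eq:Gamma} absorbs the negative term, and
\[
1-\mu\ge(1-650\eps^2-2\beta\eps)(1-\theta)\ge(1-4\beta\eps)(1-\theta).
\]
Finally, $1-\theta\le\log(1/\theta)\le8\theta\log(1/\theta)$, so
\[
\mu\le\theta\bigl(1+32\beta\eps\log(1/\theta)\bigr)\le\theta^{1-32\beta\eps}=\theta^{1-\eps/100}.
\]
This contradicts \eqref{eq:contra}.
\end{proof}

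\subsection{Theorem~\ref{thm:general}: the clipped network}
\label{app:clip}

\begin{proof}
The case $B=0$ is trivial, and by rescaling we may assume $B=1$. Since $R_k^\pi\le1$, we may also assume $\delta<1/8$. Put
\[
\lambda=\delta^{1/k}\in[\tfrac18,1),\qquad a_t=\lambda^{t-k/2},\qquad
L=\Bigl\lceil\frac1{\log(1/\lambda)}\Bigr\rceil,\qquad p_*=\frac2{1-\eps_*}.
\]
Then $\lambda^L\le1/e$ and $\lambda^{-(L-1)}\le e$. The \emph{clipping times} are the integers $t_i=\lceil k/2\rceil+iL$, $i\ge0$, that do not exceed $k$. They satisfy $a_{t_i}\le e^{-i}$.

\smallskip\noindent\emph{Step 1 (construction).}
Let $y^{(0)}=\tilde y^{(0)}=x^{(0)}$ and $\tilde y^{(t+1)}=F_t\circ\bP y^{(t)}$. If $t$ is not a clipping time, let $y^{(t)}=\tilde y^{(t)}$. If it is, obtain $y^{(t)}$ by projecting each value of $\tilde y^{(t)}$ onto the closed ball of radius $a_t$ around the $p_*$-center of $\tilde y^{(t)}$. This projection is $1$-Lipschitz.

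For $t<t_0$ we have $\osc y^{(t)}\le1\le a_t$. For $t_i\le t<t_i+L$ we have $\osc y^{(t)}\le2a_{t_i}\le2e\,a_t$. Therefore, for $0\le t<k$,
\begin{equation}
\label{eq:osc}
\osc\tilde y^{(t+1)}\le\osc y^{(t)}\le6a_t\le48\,a_{t+1}.
\end{equation}

\smallskip\noindent\emph{Step 2 (decay of the clipped network).}
Let $\eps\in\{0,\eps_*\}$, $p=2/(1-\eps)$ and $s_t=\eps e^{-3t/k}$. We claim that
\begin{equation}
\label{eq:barrier}
N_p(y^{(t)})\le N_p(\tilde y^{(t)})\le b_t:=48\,a_t\,\delta^{(1+s_t)/p},\qquad0\le t\le k .
\end{equation}
The first inequality holds because clipping is $1$-Lipschitz. The second holds at $t=0$, because $b_0=48\,\delta^{-\eps^2/2}\ge1$. Assume it at time $t<k$, and apply Lemma~\ref{lem:step} with $s=s_{t+1}$. By \eqref{eq:osc},
\[
N_p(\tilde y^{(t+1)})\le N_p(\bP y^{(t)})\le\max\bigl\{\lambda^{(1-s)(1-\eps/100)}b_t,\;b_{t+1}\bigr\}.
\]
Since $s\ge\eps e^{-3}\ge\eps/21$, we have $(1-s)(1-\eps/100)\ge1-5s/4$. On the other hand, $k(s_t-s_{t+1})=ks(e^{3/k}-1)\ge3s$ and $p\le12/5$, so
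\[
\frac{b_{t+1}}{b_t}=\lambda^{1-k(s_t-s_{t+1})/p}\ge\lambda^{1-5s/4}\ge\lambda^{(1-s)(1-\eps/100)} .
\]
This proves \eqref{eq:barrier}.

The case $\eps=0$ gives
\begin{equation}
\label{eq:clipped}
N_2(y^{(k)})\le48\,\delta .
\end{equation}
Let $A_i$ be the set of nodes whose value is changed by the clipping at time $t_i$, and put $c=\eps_*/21$. The case $\eps=\eps_*$ and Markov's inequality give
\begin{equation}
\label{eq:small}
\pi(A_i)\le\bigl(N_{p_*}(\tilde y^{(t_i)})/a_{t_i}\bigr)^{p_*}\le48^3\,\delta^{1+c}.
\end{equation}

\smallskip\noindent\emph{Step 3 (propagating one clipped set).}
Let $K=48^3+1$. Admissibility and \eqref{eq:small} imply
\[
\langle\one_{A_i},\bP^k\one_{A_i}\rangle\le\pi(A_i)^2+\tfrac23\delta\,\pi(A_i)+\tfrac19\delta^2
=\bigl(\pi(A_i)+\delta/3\bigr)^2\le K^2\delta^2 .
\]
Put $r=2t_i/k-1\in[0,1]$, so that $a_{t_i}^2=\delta^r$ and $2(k-t_i)=(1-r)k$. By \eqref{eq:moment} with $j=2(k-t_i)$,
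\[
a_{t_i}^2\,\|\bP^{k-t_i}\one_{A_i}\|_2^2
\le\delta^r\,(K\delta^{1+c})^r\,(K^2\delta^2)^{1-r}
\le K^2\delta^{2+cr}=K^2\delta^2a_{t_i}^{2c}.
\]
Thus
\begin{equation}
\label{eq:onepiece}
a_{t_i}\|\bP^{k-t_i}\one_{A_i}\|_2\le K\delta\,e^{-ci}.
\end{equation}

\smallskip\noindent\emph{Step 4 (comparison with the original network).}
As $F_t$ is $1$-Lipschitz and $\bP$ has non-negative entries, at every node
\[
|x^{(t+1)}-y^{(t+1)}|\le\bP\,|x^{(t)}-y^{(t)}|+|\tilde y^{(t+1)}-y^{(t+1)}| .
\]
The last term vanishes unless $t+1=t_i$ for some $i$. In that case it is at most $48a_{t_i}\one_{A_i}$ by \eqref{eq:osc}, because clipping moves a value by no more than its distance to the center. Iterating,
\[
|x^{(k)}-y^{(k)}|\le48\sum_ia_{t_i}\bP^{k-t_i}\one_{A_i}.
\]
With \eqref{eq:clipped} and \eqref{eq:onepiece}, we conclude that
\[
\sqrt{R_k^\pi}\le N_2(y^{(k)})+\|x^{(k)}-y^{(k)}\|_2\le48\Bigl(1+\frac K{1-e^{-c}}\Bigr)\delta .
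\qedhere
\]
\end{proof}

\subsection{Theorem~\ref{thm:main} and Corollary~\ref{cor:loc}}
\label{app:main}

If $n=2$, the two rows of $\bP$ coincide and $R_k=R_k^\pi=0$. So assume $n\ge3$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:adm}, $\delta=3\sqrt{2\D_k^\pi}$ is $k$-admissible and at least $8^{-k}$. Theorem~\ref{thm:general} gives the first bound with $C=18C_0$. By \eqref{eq:weights}, $R_k\le R_k^\pi/(n\pi_{\min})$ and $\D_k^\pi\le n\pi_{\max}\D_k$. Since $\pi_{\max}/\pi_{\min}=\rho$, the second bound follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:loc}]
The first bound follows from Theorem~\ref{thm:main} and \eqref{eq:tv}. For the second, expansion in eigenfunctions gives
\[
\langle\bar f,\bP^k\bar f\rangle=\sum_{i\ge2}\lambda_i^k\,|\pi(f_if)|^2
\le\lambda_{j+1}^k\|f\|_2^2+\|f\|_\infty^2\sum_{i=2}^j\lambda_i^k\|f_i\|_1^2 .
\]
So $\delta=3\bigl(\lambda_{j+1}^{2k}+\sum_{i=2}^j\lambda_i^k\|f_i\|_1^2\bigr)^{1/2}$ is $k$-admissible. Apply Lemma~\ref{lem:adm}(ii) and Theorem~\ref{thm:general}.
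\end{proof}

\section{Proofs for the examples}
\label{app:examples}

\subsection{Proposition~\ref{prop:path}: expander with a pendant path}

\begin{proof}
Number the path nodes $1,\dots,\ell$ by their distance to the expander. Let $f(i)=i$ on the path and $f=0$ on the expander. Then $\langle f,(\bI-\bP)f\rangle=\ell/(4m)$. The expander has stationary measure at least $\frac12$, so $\operatorname{Var}_\pi f\ge\frac12\sum_ii^2/(2m)\ge\ell^3/(12m)$. Hence $1-\lambda_2\le3/\ell^2$.

Let $\nu$ be uniform on the expander. From a node of the expander, couple the walk on $G$ with the walk on the expander alone until it reaches the attachment node. The latter walk is doubly stochastic, so its probabilities of visiting that node before time $k$, summed over all starting nodes, total at most $k$. By \eqref{eq:tv},
\[
\D_k\le\frac2n\Bigl(\ell+k+N\cdot\frac1N\Bigr)\le\frac{3\ell}n .
\]

Take identity layers, and let the input be the indicator of the path nodes $i>\ell/2$. Then $B=1$ and $R_0\le\ell/n$. After $k\le\ell/4$ layers, the feature is still $1$ at the nodes $i>3\ell/4$ and $0$ on the expander. So $R_k\ge(\ell/4)N/n^2\ge\ell/(8n)$.
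\end{proof}

\subsection{Proposition~\ref{prop:rho}: the degree ratio}

\begin{proof}
Take two cliques $V_+,V_-$ of size $M=5r+1$ and join them by an $r$-regular bipartite graph. Subdivide each of its $Mr$ edges by a new node, called a connector, and attach a leaf to every connector. The degrees are $6r$, $3$ and $1$. Thus $\rho=6r$, $n=2M(r+1)$ and $\pi(V_+\cup V_-)=3/4$.

The function $h=\one_{V_+}-\one_{V_-}$ satisfies $\bD^{-1}\bA h=\frac56h$. Suppose that a real function $f$ sums to zero on each clique. Then the clique edges make a non-positive contribution to $f^\top\bA f$. A connector $c$ with clique neighbors $u,v$ and leaf $l$ contributes
\[
2f(c)\bigl(f(u)+f(v)+f(l)\bigr)\le2f(c)^2+4f(u)^2+4f(v)^2+\tfrac23f(l)^2 .
\]
Summing gives $f^\top\bA f\le\frac23f^\top\bD f$ on a subspace of codimension two. By the min--max principle, the third eigenvalue of $\bD^{-1}\bA$ is at most $\frac23$. So $\lambda_2=\frac{11}{12}$ is simple, $f_2=\pm2h/\sqrt3$ and $\sigma_2^2=4/(3(r+1))$. Theorem~\ref{thm:decay} gives
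\[
\D_k/\lambda_2^{2k}\longrightarrow\frac1{3(r+1)} .
\]

Take the input $h$, so that $B=2$. Let $F_{k-2}$ be the absolute value and let all other layers be the identity. Then $x^{(k)}=\lambda_2^{k-1}\bP|h|$ equals $\lambda_2^{k-1}/3$ on connectors and $0$ on leaves. Each of these two classes contains at least $n/4$ nodes, so $R_k\ge\lambda_2^{2k}/144$. Therefore
\[
\liminf_{k\to\infty}\frac{R_k}{B^2\D_k}\ge\frac{r+1}{192}>\frac{\rho}{1152}.
\qedhere
\]
\end{proof}

\subsection{Proposition~\ref{prop:tv}: total variation}

\begin{proof}
The network will move the signal from a spread-out eigenfunction into a localized one with almost the same eigenvalue.

\smallskip\noindent\emph{The walk.}
On the nodes $a,o,+,-$, take symmetric weights
\[
w_{aa}=\kappa,\qquad w_{ao}=3\kappa,\qquad w_{o+}=w_{o-}=w_{+-}=1,\qquad w_{++}=w_{--}=2,
\]
with all others zero. Let $P_{uv}=\frac12\one_{u=v}+\frac12w_{uv}/\sum_{v'}w_{uv'}$. This matrix extends continuously to $\kappa=0$. The function $h=\one_+-\one_-$ has eigenvalue $5/8$ for every $\kappa$. On functions with $y(+)=y(-)$, the operator at $\kappa=0$ acts in the coordinates $(a,o,+)$ as
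\[
\begin{pmatrix}5/8&3/8&0\\0&1/2&1/2\\0&1/8&7/8\end{pmatrix}.
\]
This matrix has the simple eigenvalues $1$, $5/8$ and $3/8$. On the four nodes, the left eigenvector that it yields for $5/8$ is $\ell_0=(1,1,-1,-1)$.

For small $\kappa>0$, this eigenpair continues to $(\mu_\kappa,\ell_\kappa)$, which tends to $(5/8,\ell_0)$ as $\kappa\to0$. By reversibility, $\psi=\ell_\kappa/\pi$ is a right eigenfunction, and it is positive at $a$ and $o$. The equation $\mu_\kappa\psi(a)=\frac58\psi(a)+\frac38\psi(o)$ shows that $\mu_\kappa>5/8$. Thus $\lambda_2=\mu_\kappa$ is simple, and
\[
p_u^{(k)}-p_v^{(k)}=\mu_\kappa^k\,\frac{\psi(u)-\psi(v)}{\|\psi\|_2^2}\,\ell_\kappa+o(\mu_\kappa^k).
\]
Writing $|\ell_\kappa|_1=\sum_v|\ell_\kappa(v)|$, we get
\begin{equation}
\label{eq:Tk}
\T_k=(1+o(1))\,\mu_\kappa^{2k}\,\frac{|\ell_\kappa|_1^2}{2\|\psi\|_2^2}\qquad(k\to\infty).
\end{equation}

\smallskip\noindent\emph{The network.}
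Fix $\alpha\in[\frac45,1)$, $\beta=\sqrt{1-\alpha^2}$ and an integer $T$. Take the input $(h,0)$, so that $B=2$, and let $y_t$ be the second coordinate of $x^{(t)}$. For $t<T$ put $U_t=\alpha^t(5/8)^{t+1}$ and define recursively
\[
F_t(\xi,\zeta)=\Bigl(\alpha\xi,\;\max\bigl\{\zeta,\;(\bP y_t)(+)+\beta(U_t-|\xi|)\bigr\}\Bigr).
\]
Here $(\bP y_t)(+)$ is a fixed bias. The map is $1$-Lipschitz, since the squared increment of its second coordinate is at most $(\Delta\zeta)^2+\beta^2(\Delta\xi)^2$. For $t\ge T$ let $F_t$ be the identity. For $t<T$, the first coordinate of $\bP x^{(t)}$ is $U_th$, and $y_t(+)=y_t(-)$. Hence $y_{t+1}=\bP y_t$ at $\pm$, and $y_{t+1}\ge\bP y_t$ at $a$ and $o$.

First let $\kappa=0$. The differences $\Delta_t=y_t(o)-y_t(+)$ satisfy $\Delta_0=0$ and $\Delta_{t+1}=\max\{\frac38\Delta_t,\beta U_t\}$. Since $U_{t-1}\le2U_t$, induction gives $\frac38\Delta_t\le\frac34\beta U_t$ and $\Delta_{t+1}=\beta U_t$. So $y_{t+1}(o)\ge(\bP y_t)(o)+\beta U_t/4$, and therefore $\ell_0y_{t+1}\ge\frac58\ell_0y_t+\beta U_t/4$. Summing,
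\[
Q:=(8/5)^T\ell_0y_T\ge\frac\beta4\sum_{t<T}\alpha^t=\frac{(1+\alpha)(1-\alpha^T)}{4\beta}.
\]
Choose $\alpha$ and then $T$ so that $Q^2>32M$.

For $\kappa>0$ and $k\ge T$, projection onto $\psi$ gives $R_k^\pi\ge\mu_\kappa^{2(k-T)}(\ell_\kappa y_T)^2/\|\psi\|_2^2$. By \eqref{eq:Tk},
\[
\liminf_{k\to\infty}\frac{R_k^\pi}{B^2\,\T_k}\ge\frac{(\mu_\kappa^{-T}\ell_\kappa y_T)^2}{2\,|\ell_\kappa|_1^2}.
\]
The function $y_T$ depends continuously on $\kappa$, so the right side tends to $Q^2/32>M$ as $\kappa\to0$. Any sufficiently small $\kappa>0$ gives the claim.
\end{proof}

\section{Generalization to other propagation operators}
\label{app:general}

The row-normalized GCN operator $(\bD+\bI)^{-1}(\bA+\bI)$ and the non-lazy walk $\bD^{-1}\bA$ are reversible, but they can have negative eigenvalues. For such operators we obtain a size-independent bound at even depths, with a logarithmic loss. Since $R_k^\pi$ is non-increasing, an odd depth $k\ge3$ is covered by the bound at depth $k-1$.

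\begin{theorem}[Reversible operators]
There is an absolute constant $C_1$ with the following property. Let $\bP$ be any reversible operator, let $k\ge2$ be even, and put $\delta=\max\{3\sqrt{2\D_k^\pi},\,8^{-k}\}$. Then every contractive MPNN satisfies
\[
R_k^\pi\le C_1B^2\delta^2\log^2(2+1/\delta).
\]
\end{theorem}

\begin{proof}
Assume $B=1$ and $\delta<1/8$, and put $\lambda=\delta^{1/k}$. By Lemma~\ref{lem:adm}(i), $\delta$ is $k$-admissible. If $N_2(f)>\sqrt\delta\osc f$, then \eqref{eq:adm} applied to $\bar f$ gives $\langle\bar f,\bP^k\bar f\rangle\le\delta N_2(f)^2$. Then \eqref{eq:moment} with $j=2$ gives $N_2(\bP f)\le\lambda N_2(f)$. Otherwise $N_2(\bP f)\le N_2(f)\le\sqrt\delta\osc f$. So \eqref{eq:step} holds with $\eps=s=0$.

Now repeat \S\ref{app:clip} with $\eps_*$ replaced by $0$. Only this case of \eqref{eq:step} is needed, and \eqref{eq:moment} is available because $k$ is even. We obtain \eqref{eq:clipped}, and \eqref{eq:onepiece} with $c=0$. There are at most $1+k/(2L)\le1+\frac12\log(1/\delta)$ clipping times, so Step~4 gives
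\[
\sqrt{R_k^\pi}\le48\,\delta+48K\delta\bigl(1+\tfrac12\log(1/\delta)\bigr).
\qedhere
\]
\end{proof}

\section{Limitations}

The constant in Theorem~\ref{thm:main} is absolute, but our proof makes it very large, and the compactness argument in Lemma~\ref{lem:pointwise}(ii) leaves it unevaluated. The theorem settles how the bound scales; it does not give a numerical certificate on graphs of benchmark size, and we report no experiments. The proofs need a fixed reversible operator and node-wise maps shared by all nodes, so learned attention and separate root weights are not covered. The results concern the variance of the representations and imply nothing about accuracy.

\end{document}
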